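# A Short Proof of the Distortion Formulas for Decimated Gaussian Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard Gaussian random walk is decimated by a fixed integer factor, its samples are encoded at a fixed positive bitrate, and the whole walk is reconstructed under mean squared error (MSE). Murray, Kipnis and Goldsmith gave formulas for the limiting distortion of the optimal *estimate-and-compress* (EC) scheme and of a *compress-and-estimate* (CE) scheme with a random codebook. We give a short proof of both formulas. An elementary identity shows that, up to one boundary term, linear interpolation only reweights the independent components of the samples. No eigenvector of the interpolated walk and no correlation between coding errors has to be computed. One scalar inequality then gives the converse for EC, the error of CE in each component, and a strict gap between the schemes when the decimation factor exceeds one. The required coding theorem is proved in full.

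## I. Introduction

Suppose that a decoder must reproduce the first $N$ steps of the random walk

$$X_n=W_1+\dots+W_n,$$

where the $W_i$ are independent standard normal variables. The encoder may send $NR$ bits, but it sees only the samples $Y_j=X_{jM}$. This is an indirect source coding problem. An optimal encoder forms the conditional mean of the walk and compresses it [1], which is the EC scheme. In the CE scheme, the encoder compresses the samples for their own sake and leaves the interpolation to the decoder.

Murray, Kipnis and Goldsmith [2, Thms. 1 and 3] expressed the limiting distortions of both schemes by reverse water-filling. For EC, they construct piecewise linear eigenvectors for the covariance of the interpolated walk, and argue that Berger's coding theorem for the random walk [3] extends to that process. For CE, they evaluate the correlation of neighboring coding errors through trigonometric sums, after replacing the code by a Gaussian test channel. Kipnis, Goldsmith and Eldar [4] treat the sampled Wiener process along similar lines. The resemblance of good codes to test channels has been made precise using relative entropy [5], [6] and transportation inequalities [7].

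The contribution of this paper is a simpler proof of both theorems of [2], for every integer $M\ge1$ and every $R>0$. It starts from the identity

$$\big((1-t)x+ty\big)^2=(1-t)x^2+ty^2-t(1-t)(y-x)^2. \tag{1}$$

By (1), the energy of an interpolated sequence is a combination of the energy of its samples and the energy of their increments, apart from a boundary term. Both energies are diagonal in the eigenbasis of the samples. The two schemes thus become two ways of coding independent Gaussian variables under a weighted MSE: EC takes the weights into account and CE ignores them.

Sec. II defines the two schemes, and Sec. III collects the standard facts we use. Sec. IV proves the two formulas. Sec. V derives the gap between them and compares the argument with the earlier one, and Sec. VI concludes. The Appendix proves the random coding lemma.

## II. Problem Formulation

Fix an integer $M\ge1$ and a rate $R>0$. Let $N=LM$, $X=(X_1,\dots,X_N)$ and $Y=(Y_1,\dots,Y_L)$. Unless stated otherwise, limits are taken as $L\to\infty$. We write $\log$ for the binary logarithm and $\ln$ for the natural one, and measure information in nats. A superscript $+$ denotes the positive part.

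An encoder $f$ maps $Y$ to one of $m=2^{\lfloor NR\rfloor}$ messages, and a decoder $g$ maps messages to $\mathbb R^N$. Their distortion is

$$D_{f,g}=\frac1N\,\mathbb E\|X-g(f(Y))\|^2 .$$

For $y\in\mathbb R^L$ we set $y_0=0$ and define the linear interpolation $Hy\in\mathbb R^N$ by

$$(Hy)_{(j-1+t)M}=(1-t)y_{j-1}+ty_j,\qquad 1\le j\le L,\quad t\in\{\tfrac1M,\tfrac2M,\dots,1\}.$$

### A. Optimal Source Coding via EC

The indirect distortion-rate function (DRF) is

$$D_{EC}(M,R)=\liminf_{L\to\infty}\ \inf_{f,g}D_{f,g}.$$

### B. CE Source Coding

Draw $m$ independent codewords from the reproduction distribution that attains the DRF of the Gaussian vector $Y$ at $NR$ bits. This distribution is written out in Sec. III. The encoder sends the index of the codeword $\widehat Y$ nearest to $Y$, and the decoder outputs $H\widehat Y$.

Here $D_{f,g}$ depends on the random codebook. We show that it converges in mean to a constant, denoted by $D_{CE}(M,R)$. The limit is therefore the same whether one averages over codebooks or takes a limit in probability.

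## III. Background

**Interpolation error.** At time $(j-1+t)M$, the vector $X-HY$ equals $(X_{(j-1+t)M}-Y_{j-1})-t(Y_j-Y_{j-1})$. This variable has variance $Mt(1-t)$ and is uncorrelated with every increment of $Y$. Hence $X-HY$ is independent of $Y$. The average of $t(1-t)$ over the $M$ values of $t$ is

$$c=\frac{1-M^{-2}}6,$$

so that

$$\mathsf{mmse}(M)\triangleq\frac1N\mathbb E\|X-HY\|^2=Mc=\frac{M-M^{-1}}6 .$$

**Components of the samples.** We use Berger's sine basis [3]. Put

$$S(\phi)=\big(2\sin(\pi\phi/2)\big)^{-2}=\frac1{2-2\cos\pi\phi},\qquad \phi_k=\frac{2k-1}{2L+1},\qquad s_k=S(\phi_k),$$

for $1\le k\le L$, and let $(\Delta y)_j=y_j-y_{j-1}$. Then $(\Delta^{\mathsf T}\Delta y)_j=2y_j-y_{j-1}-y_{j+1}$, with the conventions $y_0=0$ and $y_{L+1}=y_L$. The sequence $y_j=\sin(\pi\phi_kj)$ obeys both conventions, so it is an eigenvector with eigenvalue $1/s_k$. These $L$ eigenvalues are distinct. Let $U$ be the orthogonal matrix of normalized eigenvectors.

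Since $\Delta Y\sim\mathcal N(0,MI)$, the covariance of $Y$ is $M(\Delta^{\mathsf T}\Delta)^{-1}$. Therefore

$$V\triangleq U^{\mathsf T}Y/\sqrt M$$

has independent components $V_k\sim\mathcal N(0,s_k)$. Also $\sum_k s_k=\mathbb E\|Y\|^2/M\le L^2$.

**Water-filling.** Let $\sigma$ stand for either $S$ or $\widetilde S\triangleq S-c$. Both are positive, since $S\ge1/4>c$. Put $\sigma_k=\sigma(\phi_k)$ and

$$r(\theta)=\frac12\int_0^1\ln^+\frac{\sigma(\phi)}\theta\,d\phi,\qquad \delta(\theta)=\int_0^1\min\{\theta,\sigma(\phi)\}\,d\phi .$$

The function $r$ is continuous and decreases strictly from $\infty$ to $0$. We call the unique solution of $r(\theta)=MR\ln2$ the *water level* of $\sigma$. At this level,

$$Lr(\theta)-1\le\ln m\le Lr(\theta).$$

Let $r_L$ and $\delta_L$ be defined like $r$ and $\delta$, with each integral replaced by the average over $\phi_1,\dots,\phi_L$. Since $(k-1)/L\le\phi_k\le k/L$, every nonincreasing $F\ge0$ satisfies

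$$\int_{1/L}^1F\ \le\ \frac1L\sum_kF(\phi_k)\ \le\ \frac{F(\phi_1)}L+\int_0^1F. \tag{2}$$

As $\sigma_1\le L^2$, it follows that $r_L\to r$ and $\delta_L\to\delta$ pointwise.

We use two textbook facts about $G\sim\mathcal N(0,\operatorname{diag}(\sigma_k))$ [8, Sec. 10.3]. First, any estimate $\widehat G$ with errors $b_k=\mathbb E(G_k-\widehat G_k)^2$ satisfies

$$I(G;\widehat G)\ \ge\ \sum_kI(G_k;\widehat G_k)\ \ge\ \frac12\sum_k\ln^+\frac{\sigma_k}{b_k}. \tag{3}$$

Second, the reproduction distribution that attains the DRF of $G$ at $Lr_L(\tau)$ nats is

$$Q_\tau=\mathcal N\big(0,\operatorname{diag}((\sigma_k-\tau)^+)\big).$$

The second fact serves only to identify the CE codebook. In the coordinates $V$, its codewords are drawn from $Q_{\theta_L}$, where $\sigma=S$ and $r_L(\theta_L)=MR\ln2$. The levels $\theta_L$ converge to the water level of $S$, because the $r_L$ are monotone and their limit is strictly decreasing.

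## IV. Distortion under EC and CE

Both formulas follow from the same three lemmas. For an estimate $\widehat Y$ of $Y$, write $\widehat V=U^{\mathsf T}\widehat Y/\sqrt M$ and $d_k(\widehat Y)=\mathbb E(V_k-\widehat V_k)^2$. The first lemma reduces the distortion to a sum of these errors with the weights

$$w_k=1-c/s_k\in(0,1].$$

**Lemma 1.** *Fix an encoder $f$.*

*(i) If $\widehat Y$ is a function of $f(Y)$ and the decoder outputs $H\widehat Y$, then*

$$D_{f,g}\le\mathsf{mmse}(M)+\frac ML\sum_kw_kd_k(\widehat Y).$$

*(ii) Let $T=Y_L+\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $X$, and let $Y^*=\mathbb E[Y\mid f(Y),T]$. Then $I(Y;Y^*)\le\ln m+\frac12\ln(1+N)$, and every decoder satisfies*

$$D_{f,g}\ge\mathsf{mmse}(M)+\frac ML\sum_kw_kd_k(Y^*)-\frac1L .$$

*Proof.* Sum (1) over the $M$ values of $t$. The $j$th block of $Hy$ has energy

$$\tfrac{M-1}2\,y_{j-1}^2+\tfrac{M+1}2\,y_j^2-Mc\,(y_j-y_{j-1})^2 .$$

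Summing over $j$ gives

$$\|Hy\|^2=M\big(\|y\|^2-c\|\Delta y\|^2\big)-\tfrac{M-1}2\,y_L^2=M\sum_kw_k(U^{\mathsf T}y)_k^2-\tfrac{M-1}2\,y_L^2. \tag{4}$$

The vector $X-HY$ is centered and independent of $(Y,T)$. For any square-integrable function $\widehat Y$ of $(Y,T)$, applying (4) to $Y-\widehat Y$ therefore yields

$$\frac1N\mathbb E\|X-H\widehat Y\|^2=\mathsf{mmse}(M)+\frac ML\sum_kw_kd_k(\widehat Y)-\frac{M-1}{2N}\,\mathbb E(Y_L-\widehat Y_L)^2. \tag{5}$$

Dropping the last term proves (i).

For (ii), note that $HY^*=\mathbb E[X\mid f(Y),T]$, so no decoder does better than $HY^*$. The distortion bound follows from (5) and $\mathbb E(Y_L-Y_L^*)^2\le\mathbb E(Y_L-T)^2=1$. Finally,

$$I(Y;Y^*)\le I(Y;T)+I(Y;f(Y)\mid T)\le\tfrac12\ln(1+N)+\ln m.\qquad\square$$

In the next two lemmas, $\sigma$ is $S$ or $\widetilde S$, $\theta$ is its water level, and $G\sim\mathcal N(0,\operatorname{diag}(\sigma_k))$. The first of them is the usual water-filling converse with its remainder term kept.

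**Lemma 2.** *Let $a_k=\min\{\theta,\sigma_k\}$. There is a sequence $\varepsilon_L\to0$ such that every estimate $\widehat G$ with $I(G;\widehat G)\le\ln m+\frac12\ln(1+N)$ and finite errors $b_k=\mathbb E(G_k-\widehat G_k)^2$ satisfies*

$$\frac1L\sum_k\big(\sqrt{b_k}-\sqrt{a_k}\big)^2\ \le\ \frac1L\sum_kb_k-\delta(\theta)+\varepsilon_L .$$

*Proof.* For $s,b,\theta>0$ and $a=\min\{\theta,s\}$, we have

$$\big(\sqrt b-\sqrt a\big)^2\ \le\ b-a+\theta\Big(\ln^+\frac sb-\ln^+\frac s\theta\Big). \tag{6}$$

Indeed, the last term is at least $\theta\ln(\theta/b)$ if $s\ge\theta$, and at least $s\ln(s/b)$ if $s<\theta$. In both cases it is at least $a\ln(a/b)$. In turn $a\ln(a/b)\ge2a-2\sqrt{ab}$, by $\ln x\ge1-1/x$ at $x=\sqrt{a/b}$. This proves (6).

By (3), all $b_k$ are positive. Average (6) over $(s,b)=(\sigma_k,b_k)$ and apply (3). This gives the claim with

$$\varepsilon_L=\delta(\theta)-\delta_L(\theta)+2\theta\big(r(\theta)-r_L(\theta)\big)+\frac{\theta\ln(1+N)}L.\qquad\square$$

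**Lemma 3.** *Let $\theta_L\to\theta$, and draw $C_1,\dots,C_m$ from $Q_{\theta_L}$, independently of each other and of $G$. Then*

$$\limsup_{L\to\infty}\frac1L\,\mathbb E\min_i\|G-C_i\|^2\le\delta(\theta).$$

Lem. 3 is proved in the Appendix by the classical covering argument.

### A. Estimate-and-Compress

Absorbing the weights into the source turns the variance $s_k$ into $w_ks_k=s_k-c$. This is the origin of the shifted spectrum in [2, Thm. 1].

**Theorem 4.** *Let $M\ge1$ be an integer, let $R>0$, and let*

$$\widetilde S(\phi)=\big(2\sin(\pi\phi/2)\big)^{-2}-\frac{1-M^{-2}}6 .$$

*Then $\inf_{f,g}D_{f,g}$ converges, and its limit is*

$$D_{EC}(M,R)=\mathsf{mmse}(M)+M\int_0^1\min\{\theta,\widetilde S(\phi)\}\,d\phi,$$

*where $\theta$ is determined by*

$$R=\frac1{2M}\int_0^1\log^+\frac{\widetilde S(\phi)}\theta\,d\phi .$$

*Proof.* Take $\sigma=\widetilde S$ and $G_k=\sqrt{w_k}\,V_k$, which has variance $\sigma_k$. The linear map $Y\mapsto G$ is invertible. It carries an estimate $\widehat Y$ to an estimate of $G$ with errors $b_k=w_kd_k(\widehat Y)$ and the same mutual information.

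By Lem. 1(ii) and Lem. 2, every code satisfies

$$D_{f,g}\ge\mathsf{mmse}(M)+M\delta(\theta)-M\varepsilon_L-1/L .$$

Conversely, by Lem. 3 with $\theta_L=\theta$, some codebook of size $m$ for $G$ has $\frac1L\sum_kb_k\le\delta(\theta)+o(1)$. By Lem. 1(i), the corresponding code satisfies $D_{f,g}\le\mathsf{mmse}(M)+M\delta(\theta)+o(1)$. $\square$

### B. Compress-and-Estimate

The CE code nearly minimizes the unweighted sum of the $d_k$. By Lem. 2, this determines the $d_k$ themselves up to a vanishing average error, and we obtain [2, Thm. 3].

**Theorem 5.** *Let $M\ge1$ be an integer and let $R>0$. The distortion of the CE scheme satisfies $\mathbb E|D_{f,g}-D_{CE}(M,R)|\to0$, where the expectation is over the codebook and*

$$\begin{aligned}D_{CE}(M,R)=\mathsf{mmse}(M)&+\frac{2M^2+1}{3M}\int_0^1\min\{\theta,S(\phi)\}\,d\phi\\&+\frac{M^2-1}{3M}\int_0^1\min\{\theta,S(\phi)\}\cos(\pi\phi)\,d\phi,\end{aligned}$$

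*with $\theta$ determined by*

$$R=\frac1{2M}\int_0^1\log^+\frac{S(\phi)}\theta\,d\phi .$$

*Proof.* Take $\sigma=S$ and $G=V$. Fix the codebook, let $\widehat Y$ be the codeword nearest to $Y$, and put

$$\eta=\frac1L\sum_kd_k(\widehat Y)-\delta(\theta)+\varepsilon_L .$$

Lem. 2 applies both to $\widehat Y$ and to the conditional mean $Y^*$ of Lem. 1. Moreover $d_k(Y^*)\le d_k(\widehat Y)$, since $\widehat Y$ is a function of $f(Y)$. Hence the errors $d_k$ of either estimate satisfy $\frac1L\sum_k(\sqrt{d_k}-\sqrt{a_k})^2\le\eta$. In particular $\eta\ge0$.

Write $d_k-a_k=(\sqrt{d_k}-\sqrt{a_k})^2+2\sqrt{a_k}(\sqrt{d_k}-\sqrt{a_k})$. Since $a_k\le\theta$, the Cauchy–Schwarz inequality gives $\frac1L\sum_k|d_k-a_k|\le\eta+2\sqrt{\theta\eta}$. The two parts of Lem. 1 now yield

$$\Big|D_{f,g}-\mathsf{mmse}(M)-\frac ML\sum_kw_ka_k\Big|\le M\big(\eta+2\sqrt{\theta\eta}\big)+\frac1L. \tag{7}$$

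By Lem. 3, $\mathbb E\eta\to0$, so the right side of (7) tends to zero in mean. Put $w=1-c/S$. By (2),

$$\frac ML\sum_kw_ka_k\ \longrightarrow\ M\int_0^1w(\phi)\min\{\theta,S(\phi)\}\,d\phi. \tag{8}$$

This is the stated expression, because

$$Mw(\phi)=M(1-2c)+2Mc\cos\pi\phi=\frac{2M^2+1}{3M}+\frac{M^2-1}{3M}\cos\pi\phi.\qquad\square$$

## V. Analysis and Interpretations

### A. The Gap between the Schemes

The strict suboptimality of CE is stated in [2], where the gap is computed at high rates and plotted at other rates. Inequality (6) proves it at all positive rates.

**Proposition 6.** *If $M\ge2$ and $R>0$, then $D_{CE}(M,R)>D_{EC}(M,R)$.*

*Proof.* Let $\theta$ and $\tilde\theta$ be the water levels of $S$ and $\widetilde S$. At each $\phi$, apply (6) at level $\tilde\theta$ with

$$s=\widetilde S,\qquad a=\min\{\tilde\theta,\widetilde S\},\qquad b=w\min\{\theta,S\}.$$

Since $\widetilde S=wS$, we have $\ln^+(s/b)=\ln^+(S/\theta)$. Both logarithms in (6) thus integrate to $2MR\ln2$. By (8) and Thm. 4,

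$$D_{CE}(M,R)-D_{EC}(M,R)=M\int_0^1(b-a)\,d\phi\ \ge\ M\int_0^1\big(\sqrt b-\sqrt a\big)^2d\phi .$$

Near $\phi=0$, the function $a=\tilde\theta$ is constant, while $b=\theta(1-c/S)$ is strictly decreasing because $c>0$. The last integral is therefore positive. $\square$

### B. Discussion

The proof removes three steps of the argument in [2].

*The spectrum of the interpolated walk.* The relation $w_ks_k=s_k-c$ replaces the eigenvector construction of [2, App. A]. It also avoids a difficulty there: the eigenvalue formula [2, Eq. (10)] is not exact at finite length. For $N=M=2$, the interpolated walk is $(Y_1/2,Y_1)$ and its nonzero eigenvalue is $5/2$, whereas the formula gives $\sin^{-2}(\pi/5)-1/2\approx2.39$. Thm. 4 confirms that the limiting expression is correct.

*The correlations of the CE errors.* The quadratic form (4) is also expanded in [2, Lem. 2], and its continuous analogue in [4, Lem. 2], in terms of products of neighboring errors. We write it with squared increments, as in the familiar relation between the mass and stiffness matrices of linear finite elements. In this form it serves both schemes, and the trigonometric sums of [2, App. C] are not needed. Only the errors $d_k$ matter, so (6) replaces the comparison with a test channel. Lem. 2 is an elementary second-moment instance of the principle in [5]–[7].

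*The extension of Berger's coding theorem.* Berger's scheme splits the walk into blocks and tracks their endpoints with a separate code [3], [4]. We keep only the observation that an endpoint costs negligible rate, in Lem. 1(ii), and encode the whole vector at once. Coding a nonstationary Gaussian source in one block goes back to Gray [9]. Finer results of this type, under an excess-distortion criterion, appear in [10]. Lem. 3 uses none of these theorems.

The bound (7) holds for any code of size $m$ for $Y$. Consequently, the CE formula also applies to every deterministic sequence of such codes that is asymptotically optimal for the samples, meaning that $\frac1N\mathbb E\|Y-\widehat Y\|^2\to\int_0^1\min\{\theta,S\}\,d\phi$. Since Lem. 1(ii) covers all decoders, no other decoder improves on interpolation in the limit for these encoders.

## VI. Conclusions

Up to a negligible boundary term, recovering a Gaussian random walk from its encoded samples is a problem of coding independent Gaussian variables with spectrum $S$ under the weight $w=1-c/S$. EC performs water-filling on $wS$. CE performs water-filling on $S$, and its errors are then weighted by $w$. This gives both formulas of [2] at every positive rate. The two distortions differ exactly when $w$ is not constant, that is, when $M\ge2$.

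## Appendix

### Proof of Lem. 3

The covering step is Shannon's random coding argument, in the form found in [11, Ch. 9]. We first raise the water level, so that the codebook size need not exceed $m$.

*Raising the level.* Fix $\tau>\theta$ and $0<\gamma<\min\{1,r(\theta)-r(\tau)\}$. For large $L$ we have $\theta_L<\tau$. We may then write $C_i=C_i'+C_i''$, where all summands are independent, $C_i'\sim Q_\tau$, and $C_i''$ is a centered Gaussian vector with coordinate variances at most $\tau-\theta_L$. The index that minimizes $\|G-C_i'\|$ does not depend on the $C_i''$. Using this index gives

$$\mathbb E\min_i\|G-C_i\|^2\le\mathbb E\min_i\|G-C_i'\|^2+L(\tau-\theta_L). \tag{9}$$

A coordinate with $\sigma_k\le\tau$ vanishes in every $C_i'$ and contributes $\sigma_k$ to the expectation on the right. Set these coordinates aside, and restrict all vectors to the remaining $K\le L$ coordinates.

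*Covering.* Let $C'$ be distributed as $C_1'$, and let $Z\sim\mathcal N(0,\tau I_K)$ be independent of it, with density $q$. Then $C'+Z$ has the same density $p$ as $G$. Define

$$A=\Big\{v:\sum_kv_k^2/\sigma_k\le K+\gamma L\Big\},\qquad B=\Big\{z:\big|\,\|z\|^2/\tau-K\big|\le\gamma L\Big\}.$$

For $v\in A$ and $z\in B$, the formula for the Gaussian density gives

$$q(z)/p(v)\le\kappa\triangleq e^{L(r_L(\tau)+\gamma)} .$$

Hence, by Bayes' rule,

$$\begin{aligned}h(v)&\triangleq\mathbf 1_A(v)\,\mathbb P(Z\in B\mid C'+Z=v)\\&=\mathbf 1_A(v)\,\frac{\mathbb E[q(v-C')\mathbf 1_B(v-C')]}{p(v)}\ \le\ \kappa\,\mathbb P(v-C'\in B).\end{aligned}$$

Let $\mathcal F$ be the event that $G-C_i'\notin B$ for all $i$. The codewords are independent, and $e^{-xh}\le1-h+e^{-x}$ for $x\ge0$ and $h\in[0,1]$ by convexity. Therefore

$$\mathbb P(\mathcal F)\le\mathbb E\,e^{-mh(G)/\kappa}\le\mathbb P(G\notin A)+\mathbb P(Z\notin B)+e^{-m/\kappa}.$$

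The first two terms are tails of a $\chi^2_K$ variable. We have $\mathbb E\,e^{\lambda(\chi_K^2-K)}\le e^{2L\lambda^2}$ for $|\lambda|\le1/4$, so Chernoff's bound with $\lambda=\pm\gamma/4$ bounds their sum by $3e^{-\gamma^2L/8}$. By the choice of $\gamma$, the ratio $m/\kappa$ grows exponentially in $L$. Thus $\mathbb P(\mathcal F)$ is exponentially small.

*Expected error.* Outside $\mathcal F$, we have $\min_i\|G-C_i'\|^2\le\tau(K+\gamma L)$. On $\mathcal F$, use the first codeword. The vector $G-C_1'$ is centered Gaussian with total variance at most $2L^2$, so $\mathbb E\|G-C_1'\|^4\le12L^4$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|G-C_1'\|^2\mathbf 1_{\mathcal F}\big]\le\sqrt{12L^4\,\mathbb P(\mathcal F)}\to0 .$$

Restoring the other coordinates and using (9), we obtain

$$\limsup_{L\to\infty}\frac1L\,\mathbb E\min_i\|G-C_i\|^2\le\delta(\tau)+\tau\gamma+(\tau-\theta).$$

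Let $\gamma\downarrow0$ and then $\tau\downarrow\theta$. Since $\delta$ is continuous, the lemma follows. $\square$
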